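\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Cfix}{\mathcal{C}^{\mathrm{fix}}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ind}{\mathbf{1}}

\title{Tight Round-Regret Tradeoffs for\\ Collaborative Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the gap-dependent regret of $K$ agents that play the same $N$-armed bandit for $T$ steps in $R$ rounds, communicating only between rounds. For two arms we determine the optimal tradeoff up to universal constant factors, for all $K$, $T$ and $R$. This closes the polylogarithmic gap left by Karpov and Zhang. Our bounds also match for any number of arms when $T\ge NK^{R-1}$. They show that random round lengths can beat fixed ones by an unbounded factor.
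\end{abstract}

\section{Introduction}

Adding agents is a natural way to scale up a learning task, but agents that seldom talk repeat each other's exploration. The collaborative learning (CL) model of Tao, Zhang and Zhou \cite{TZZ} measures this waste against the number of communication rounds. Karpov and Zhang \cite{KZ} proved round-regret tradeoffs for multi-armed bandits (MAB) in this model, and left open a polylogarithmic gap between their bounds. We close the gap by improving both bounds.

We first define the problem and the model, and then state the results.

\paragraph{Regret Minimization in MAB.}
An input $I$ consists of $N\ge2$ arms. Each pull of arm $a$ returns an independent reward from a distribution on $[0,1]$ with unknown mean $\mu_a$. The best arm $\star$ is unique. We write $\Delta_a=\mu_\star-\mu_a$ and $\Delta(I)=\min_{a\ne\star}\Delta_a$. A pull of arm $a$ incurs regret $\Delta_a$.

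\paragraph{The Collaborative Learning Model.}
Each of $K$ agents pulls one arm in each of $T$ time steps. We assume $KT\ge N$. Time is divided into at most $R$ rounds. During a round an agent may adapt to its own rewards, but hears nothing from the others. Between rounds the agents may share everything they know and choose the length of the next round. Algorithms may be randomized.

Let $\Reg(\A,I)$ be the expected total regret of all agents when algorithm $\A$ runs on $I$. As in \cite{GHRZ,KZ}, we measure regret in units of $1/\Delta(I)$:
\[
\C(\A)=\sup_I\ \Delta(I)\cdot\Reg(\A,I).
\]
Let $\C^*$ be the infimum of $\C(\A)$ over all $R$-round algorithms. Let $\Cfix$ be the infimum over those whose round lengths are deterministic and fixed in advance.

\paragraph{The Batched Learning Model.}
A batched algorithm must choose all pulls of a round before that round starts. The agents can run such an algorithm by sharing out each batch. They can also adapt locally, however, so lower bounds for batches do not carry over to the CL model.

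\paragraph{Our Results.}
The main theorem of \cite{KZ} states that for two arms and $R\le\frac{\log(KT)}{2\log\log\log(KT)}$,
\begin{equation}\label{eq:old}
\C^*=\Omega\left(\frac{\min\{K,(KT)^{1/R}\}}{\log(KT)\,\log\log\log(KT)}\right).
\end{equation}
On the algorithmic side, independent agents achieve $O(K\log T)$, and \cite{KZ} derives $O((KT)^{1/R}\log(KT))$ from a batched algorithm.

Throughout the paper, $O$, $\Omega$ and $\Theta$ hide only universal constants, and
\[
L=\ln\Big(1+\frac{KT}{N}\Big),\qquad q=e^{L/R},\qquad x=\ln\Big(e+\frac qK\Big),\qquad \theta=\frac1R+\frac{x}{\ln(e+q)} .
\]
Since $\ln(e+q)\le 2+L/R$, we have $1/(2+\sqrt L)\le\theta\le2$. We prove the following.
\begin{enumerate}
\item Our main result (Theorem~\ref{thm:lb}) is that for all values of the parameters,
\[
\C^*=\Omega\big(K+NL+NK\theta\ln(1+q/K)\big).
\]
\item A locally adaptive algorithm (Theorem~\ref{thm:ub}) gives
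\[
\C^*=O\big(K+NL+NK\theta\ln(e+q/K)\big).
\]
The two bounds match for all $K,T,R$ when $N=O(1)$. They match for every $N$ when $q\ge K$ or $K=O(L)$.
\item The same two bounds hold for $\Cfix$ with $\theta$ replaced by $1$. In particular, $\Cfix/\C^*$ can be of order $\sqrt{\ln K}$.
\end{enumerate}

The answer is simplest when rounds are scarce. For $K\ge2$ and $R\le L/(2\ln K)$ it reads
\begin{equation}\label{eq:simple}
\C^*=\Theta\Big(N\Big(1+\frac KR\Big)\ln\Big(1+\frac{KT}N\Big)\Big).
\end{equation}
For two arms, the earlier bounds in this range were of order $K/(L\log\log L)$ and $KL$. Neither depended on $R$.

The term $K$ in our bounds is the price of the first time step. It already exceeds \eqref{eq:old}, and it shows that the batched upper bound needs an additive correction when batches have fewer than $K$ pulls. The term $NL$ is the price paid by a centralized learner. Our work lies in the third term, which is the price of having few rounds.

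The proof in \cite{KZ} selects one critical gap by pigeonhole and uses a union bound over all gaps. Both steps lose unbounded factors. We instead track one potential function on an input with identical arms. It yields a regret inequality for every gap, and we integrate these inequalities over the gap. In the algorithm, the agents use different degrees of optimism. As evidence against an arm builds up, fewer and fewer agents keep exploring it.

\section{Related Work}

\paragraph{Work in the Collaborative Learning Model.}
Round complexity was first studied for best arm identification \cite{HKKLS,TZZ}. The closest work to ours is \cite{KZ}. We take from it the idea of viewing one agent in one round as a single-agent algorithm, and of comparing hard inputs through a common reference input. Wang et al.\ \cite{WHCW} obtain near-minimax regret with little total communication. A model with heterogeneous agents is studied in \cite{RVK,SV}.

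\paragraph{Work in the Batched Learning Model.}
Batched regret was studied by Perchet et al.\ \cite{PRCS}, Gao et al.\ \cite{GHRZ} and Esfandiari et al.\ \cite{EKMM}. Their gap-dependent bounds scale with $T^{1/R}$, up to logarithmic factors. Our hard inputs have the same shape as those in \cite{GHRZ}. The first-crossing argument in Claim~\ref{cla:cross} is related to the treatment of adaptive schedules in \cite{GHRZ,KZ}.

\paragraph{Other Work in Multi-Agent Bandit Learning.}
Liu, Chen and Zhang \cite{LCZ} show that for a fixed Bernoulli input and fixed $K$, one communication attains the centralized regret of Lai and Robbins \cite{LR} as $T\to\infty$. By \eqref{eq:simple}, no such guarantee holds uniformly over inputs. They also point out that regret upper bounds require lower bounds on the number of shared samples. Our Lemma~\ref{lem:pool} is a finite-time bound of this kind.

The algorithms of \cite{WPAJR,Yang} obtain logarithmic regret with expected communication that is independent of $T$ but depends on the gaps. Their agents may trigger communication at any time, which the CL model forbids. The role of our first agent resembles that of the exploring leader in \cite{WPAJR}.

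\section{The Lower Bound}

This section proves our main result.

\begin{theorem}\label{thm:lb}
For all $N\ge2$ and $K,T,R\ge1$ with $KT\ge N$, every $R$-round collaborative algorithm $\A$ satisfies
\[
\C(\A)=\Omega\big(K+NL+NK\theta\ln(1+q/K)\big).
\]
If its round lengths are deterministic and fixed in advance, then $\theta$ can be replaced by $1$. Both bounds hold even when only Bernoulli inputs are allowed.
\end{theorem}

\subsection{The Setup}

\paragraph{Notations.}
Fix an algorithm $\A$, which may use private and shared randomness. By appending empty rounds, we assume that it has exactly $R$ rounds. Table~\ref{tab} collects the notation of this section.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\ \hline
$m_r$ & length of round $r$; the lengths sum to $T$\\
$\Gamma_r$ & all random seeds, and the pulls and rewards of the first $r$ rounds\\
$v$ & a scale $v\ge1$, which corresponds to the gap $1/(8\sqrt v)$\\
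$V_r$ & the potential after round $r$, see \eqref{eq:V}\\
$F(v)$ & the cost of the schedule at scale $v$, see \eqref{eq:F}\\ \hline
\end{tabular}
\caption{Notation for the lower bound.}\label{tab}
\end{table}

\paragraph{Pull Transcript.}
The transcript $\Gamma_{r-1}$ determines $m_r$. Let $\Pr_0$ and $\E_0$ refer to the reference input in which every arm is Bernoulli with mean $1/2$. This input has no unique best arm. Still, $\A$ is well defined on it, since it has the same possible transcripts as any Bernoulli input with means in $(0,1)$.

Let $n_a(r)$ be the number of pulls of arm $a$ in $\Gamma_r$. Let $S_a(r)$ be the number of ones minus the number of zeros among their rewards. Define
\begin{equation}\label{eq:V}
V_r=1+\frac1N\sum_{a}\big(n_a(r)+S_a(r)^2\big).
\end{equation}
Under $\Pr_0$, a pull of arm $a$ increases $n_a$ by one, and increases $S_a^2$ by one in conditional expectation. Therefore
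\begin{equation}\label{eq:drift}
V_0=1,\qquad V_R\ge e^L=q^R,\qquad \E_0[V_r\mid\Gamma_{r-1}]=V_{r-1}+\frac{2Km_r}{N}.
\end{equation}

\subsection{The Hard Inputs}

Fix $v\ge1$ and put $\Delta=1/(8\sqrt v)$. In the Bernoulli input $I_a$, arm $a$ has mean $\frac12+\Delta$ and all other arms have mean $\frac12$. For $b\ne a$, the input $I_{a,b}$ is obtained from $I_a$ by raising the mean of arm $b$ to $\frac12+2\Delta$. All these inputs have minimum gap $\Delta$.

The next lemma is a form of the standard finite-time lower bound for one agent (see \cite{BPR} and \cite[Chapter 16]{LS}). We prove it in Appendix~\ref{app:single}.

\begin{lemma}\label{lem:single}
Let $G$ be a set of at least $3N/4$ arms. If $\rho(I)$ denotes the expected regret on $I$ of a single-agent algorithm that makes $m\ge0$ pulls, then
\[
\sum_{a,b\in G,\ a\ne b}\big(\rho(I_a)+\rho(I_{a,b})\big)\ \ge\ \frac{N^3}{1024\,\Delta}\ln\Big(1+\frac m{Nv}\Big).
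\]
\end{lemma}

\subsection{Indistinguishable Inputs}

If the potential is at most $v$ when a round starts, the shared transcript says little about the hard inputs of scale $v$. Each agent then pays the cost in Lemma~\ref{lem:single} separately. To state this, define
\begin{equation}\label{eq:F}
F(v)=\E_0\sum_{r=1}^R\ind\{V_{r-1}\le v\}\ln\Big(1+\frac{m_r}{Nv}\Big),\qquad F^*=\sup_{v\ge1}F(v).
\end{equation}

\begin{lemma}\label{lem:transfer}
$\C(\A)\ge \frac{e^{-4}}{2048}\,NKF^*$.
\end{lemma}

\begin{proof}
Fix $v\ge1$. Let $G_r$ be the set of arms with $n_a(r-1)+S_a(r-1)^2\le4v$. If $V_{r-1}\le v$, then $|G_r|\ge3N/4$.

Suppose that we raise the mean of an arm $a\in G_r$ from $\frac12$ to $\frac12+\epsilon$, where $0\le\epsilon\le2\Delta$. Each pull of $a$ contributes a factor $1\pm2\epsilon$ to the likelihood ratio of $\Gamma_{r-1}$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$, the product of these factors is at least
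\[
\exp\big(-4\Delta|S_a(r-1)|-16\Delta^2n_a(r-1)\big)\ge e^{-2}.
\]
Hence, when $a,b\in G_r$, the likelihood ratio of $\Gamma_{r-1}$ under $I_a$ or $I_{a,b}$ with respect to $\Pr_0$ is at least $e^{-4}$.

Given $\Gamma_{r-1}$, agent $k$ acts in round $r$ as a single-agent algorithm with $m_r$ pulls. Let $\rho_{r,k}(I)\ge0$ be the expected regret of this algorithm on $I$. It is a function of $\Gamma_{r-1}$. Changing the measure of $\Gamma_{r-1}$ and then applying Lemma~\ref{lem:single}, we get
\begin{align*}
\frac{2N^2\,\C(\A)}{\Delta}
&\ge\sum_{a\ne b}\big(\Reg(\A,I_a)+\Reg(\A,I_{a,b})\big)\\
&\ge e^{-4}\sum_{r,k}\E_0\Big[\ind\{V_{r-1}\le v\}\sum_{a,b\in G_r,\ a\ne b}\big(\rho_{r,k}(I_a)+\rho_{r,k}(I_{a,b})\big)\Big]\\
&\ge e^{-4}K\,\frac{N^3}{1024\,\Delta}\,F(v).\qedhere
\end{align*}
\end{proof}

\subsection{The Lower Bound Proof}

\paragraph{Intuition.}
The potential must grow from $1$ to $q^R$, so a typical round multiplies it by $q$. By \eqref{eq:drift}, such a round has length about $NV_{r-1}q/K$. It contributes about $\ln(1+q/K)$ to $F(v)$ on an interval of $\ln v$ of length about $x$. A fixed schedule cannot hide these intervals. A random schedule can spread them over the whole range of scales, which gives the factor $x/\ln(e+q)$. However, the potential must overtake the sequence $1,q,q^2,\dots$ in one of only $R$ rounds, which gives the factor $1/R$.

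In the next three claims we assume $q\ge2$.

\paragraph{Averaging over All Scales.}
We begin with the second term of $\theta$.

\begin{claim}\label{cla:avg}
$\displaystyle F^*+\frac1{KL}\ge\frac{x\ln(1+q/K)}{12\ln q}$.
\end{claim}

\begin{proof}
Put $y_r=m_r/(NV_{r-1})$ and $J(y)=\int_0^y\frac{\ln(1+t)}t\,dt$. The substitution $t=m_r/(Nv)$ gives the equality in
\begin{equation}\label{eq:int}
\sum_r\E_0J(y_r)=\int_1^\infty F(v)\,\frac{dv}v\le LF^*+\frac{T}{Ne^L}\le LF^*+\frac1K .
\end{equation}
For the first inequality we used $F(v)\le T/(Nv)$ on $v\ge e^L$.

Let $d_r=\ln(1+2Ky_r)$. By \eqref{eq:drift} and Jensen's inequality, $\E_0\ln V_r\le\E_0\ln V_{r-1}+\E_0d_r$. Thus $\sum_r\E_0d_r\ge R\ln q$. With $y=(e^d-1)/(2K)$, the derivative of $J(y)$ with respect to $d$ is
\[
\frac{(1+y)\ln(1+y)}{y}\cdot\frac{y+1/(2K)}{y+1}.
\]
Both factors are positive and increasing, so $J(y)$ is convex and increasing in $d$. Applying Jensen's inequality again,
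\[
\sum_r\E_0J(y_r)\ge R\,J\Big(\frac{q-1}{2K}\Big)\ge R\,J\Big(\frac q{4K}\Big)\ge\frac R4\,J\Big(\frac qK\Big),
\]
where the last step uses that $J$ is concave in $y$ and $J(0)=0$.

The integrand of $J$ is at least $\frac1{1+t}$ and at least $\frac{\ln(1+t)}{1+t}$. Hence
\[
J(y)\ge\max\{\ln(1+y),\tfrac12\ln^2(1+y)\}\ge\tfrac13\ln(1+y)\ln(e+y).
\]
Combine these bounds with \eqref{eq:int} and divide by $L=R\ln q$.
\end{proof}

\paragraph{Identifying a Critical Scale.}
When there are few rounds, or the schedule is fixed, a well-chosen scale gives more.

\begin{claim}\label{cla:cross}
If $R\le q/2$, then $F^*\ge\frac1{4R}\ln(1+q/K)$.
\end{claim}

\begin{proof}
Let $B_r$ be the event $V_{r-1}\le q^{r-1}$, and let $p_r=\min\{1,Km_r/(Nq^r)\}$. By \eqref{eq:drift} there is a first $r\ge1$ with $V_r\ge q^r$, and $B_r$ holds for this $r$. On $B_r$, Markov's inequality gives $\Pr_0[V_r\ge q^r\mid\Gamma_{r-1}]\le 1/q+2p_r$. Therefore
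\[
1\le\frac Rq+2\sum_r\E_0[\ind_{B_r}p_r],\qquad\text{and so}\qquad\sum_r\E_0[\ind_{B_r}p_r]\ge\frac14 .
\]
By concavity, $\ln(1+m_r/(Nq^{r-1}))\ge\ln(1+p_rq/K)\ge p_r\ln(1+q/K)$. It follows that $\sum_{r=1}^RF(q^{r-1})\ge\frac14\ln(1+q/K)$.
\end{proof}

\begin{claim}\label{cla:fixed}
If $m_1,\dots,m_R$ are deterministic, then $F^*\ge\frac1{16}\ln(1+q/K)$.
\end{claim}

\begin{proof}
Let $w_r=1+\frac KN\sum_{i\le r}m_i$. Since $w_0=1$ and $w_R=q^R$, some $r$ has $w_r\ge qw_{r-1}$. Take $v=4w_{r-1}$. We have $\E_0V_{r-1}\le2w_{r-1}$, so $V_{r-1}\le v$ with probability at least $\frac12$. Also $m_r/(Nv)\ge(q-1)/(4K)\ge q/(8K)$. Hence $F(v)\ge\frac12\ln(1+q/(8K))\ge\frac1{16}\ln(1+q/K)$.
\end{proof}

\paragraph{Putting the Bounds Together.}
We now prove Theorem~\ref{thm:lb}, one term at a time.

The pulls of the first time step do not depend on the input. Some arm $a$ receives at most $K/2$ of them in expectation. The input $I_a$ with $v=1$ then gives $\C(\A)\ge K/128$.

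One agent can simulate the whole team with $KT$ pulls. Lemma~\ref{lem:single}, with $v=1$ and $G$ the set of all arms, gives $\C(\A)\ge NL/2048$.

Recall that $L\ge\ln2$. If $q<2$, the third term of either bound is at most $4N=O(NL)$, and we are done. So let $q\ge2$. Lemma~\ref{lem:transfer} and Claim~\ref{cla:avg} give
\[
NK\,\frac{x}{\ln(e+q)}\,\ln(1+q/K)=O\big(\C(\A)+N/L\big)=O(\C(\A)).
\]
If $R\le q/2$, Lemma~\ref{lem:transfer} and Claim~\ref{cla:cross} give $\frac{NK}R\ln(1+q/K)=O(\C(\A))$. If $R>q/2$, the same conclusion follows from the last display, since $1/R<2/q\le2x/\ln(e+q)$. Adding the two estimates proves the bound with $\theta$. For fixed round lengths, use Claim~\ref{cla:fixed} instead. \qed

\section{The Algorithm}\label{sec:alg}

The agents keep a common \emph{pool} of samples for each arm. In each round, every agent runs an index policy that starts from the pools. The index is that of MOSS \cite{AB}, with an added optimism level $\ell_k$ that depends on the agent. (Giving parallel learners different exploration rates is a known heuristic \cite{Horgan}.) The round lengths form a randomly shifted geometric sequence, a device from online search \cite{KRT}.

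Let $R\ge2$; the case $R=1$ is treated at the end of Appendix~\ref{app:ub}. Set
\[
\gamma=Ke^{6x},\qquad W=\min\{Rx,\tfrac12\ln\gamma\},\qquad H=\gamma e^L,
\]
\[
\ell_1=144(\sqrt K+\ln H),\qquad \ell_k=\sqrt{K/k}\quad(2\le k\le K).
\]
Write $\ln_+t=\max\{0,\ln t\}$.

\medskip
\noindent\textbf{Algorithm 1} \textsc{PooledMOSS}. The algorithm stops as soon as $T$ steps have elapsed.
\begin{enumerate}
\item Round $1$ has $\lceil N/W\rceil$ steps. The pulls of all agents are assigned to the arms cyclically.
\item After round $1$, agent $1$ draws $\xi$ uniformly from $[0,W]$ and announces it. Let $h_r=\gamma^{r-1}e^{-\xi}/W$ for $r\ge1$. The first $\lfloor Kh_1\rfloor$ samples of each arm form its pool.
\item Round $r\ge2$ has $\lceil100Nh_r\rceil$ steps. For agent $k$, the \emph{count} $n$ of arm $a$ is the size of its pool plus the number of times agent $k$ has pulled it in this round. Let $\hat\mu_{a,n}$ be the mean of these $n$ samples. At each step agent $k$ pulls an arm with the largest index
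\[
U_{a,n}=\hat\mu_{a,n}+3\beta(n),\qquad\beta(n)=\sqrt{\frac{\ell_k+\ln_+(h_r/n)}{n}},\qquad U_{a,0}=\infty .
\]
\item After round $r\ge2$, each agent adds to each pool its first $\lceil h_r\rceil$ samples of that arm from this round, or all of them if it has fewer. It discards the rest.
\end{enumerate}

Most agents have a constant optimism level, so they abandon a bad arm early. The few with high levels go on collecting the samples that the team will need in later, longer rounds. The following theorem is proved in Appendix~\ref{app:ub}.

\begin{theorem}\label{thm:ub}
For all $N\ge2$ and $K,T,R\ge1$ with $KT\ge N$,
\[
\C^*=O(K+NL+NK\theta x)\qquad\text{and}\qquad\Cfix=O(K+NL+NKx).
\]
For $R\ge2$, Algorithm 1 attains the first bound, and Algorithm 1 with $\xi=0$ attains the second.
\end{theorem}

If $q\ge K$, then $x=\Theta(\ln(1+q/K))$. If $q<K$, the third terms in Theorem~\ref{thm:ub} are $O(NK)$. Together with Theorem~\ref{thm:lb}, this gives the following.

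\begin{corollary}\label{cor}
If $N=O(1)$, or $q\ge K$, or $K=O(L)$, then
\[
\C^*=\Theta(K+NL+NK\theta x)\qquad\text{and}\qquad\Cfix=\Theta(K+NL+NKx).
\]
\end{corollary}

We record three consequences.
\begin{enumerate}
\item Let $K\ge2$ and $R\le L/(2\ln K)$. Then $q\ge K^2$, so $x=\Theta(L/R)$ and $\theta=\Theta(1)$. This proves \eqref{eq:simple}.
\item Let $2\le K\le L$. Then $\Theta(\min\{K,L/\ln K\})$ rounds are necessary and sufficient for the centralized rate $\C^*=O(NL)$. Necessity follows from \eqref{eq:simple}. For sufficiency, note that $Kx=O(L)$ if $R\ge K$ or $R\ge L/\ln K$. For fixed $K$ this number of rounds stays bounded as $T\to\infty$, whereas the algorithm of \cite{KZ} uses up to $\Theta(\log(KT))$ rounds for this rate.
\item Let $N=2$, $K\ge2$, $R=\lceil\sqrt{\ln K}\rceil$ and $T=\lceil2K^{R-1}e^{R^2}\rceil$. Then $x=\Theta(R)$, $\theta=\Theta(1/R)$ and $L=O(R^3)$. Hence $\C^*=\Theta(K)$, while $\Cfix=\Theta(K\sqrt{\ln K})$.
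\end{enumerate}

\section{Concluding Remarks}

For two arms, the setting of the lower bound in \cite{KZ}, the round-regret tradeoff is now known up to universal constants. The schedule of Algorithm 1 is random but ignores the rewards. So wherever Corollary~\ref{cor} applies, adapting the round lengths to the data gains only a further constant factor.

Our bounds need not match when $N$, $K/q$ and $K/L$ are all large. In that range, Appendix~\ref{app:rest} shows that Theorem~\ref{thm:lb} is within a factor $O(\ln^{3/2}(KT))$ of optimal, and we leave the exact order open. We also do not know whether $N/\Delta(I)$ can be replaced by $\sum_{a\ne\star}1/\Delta_a$ in our regret upper bound.

\appendix

\section{Mathematical Tools}

We use two standard facts about relative entropy \cite[Theorem 14.2 and Lemma 15.1]{LS}. First, for any event $E$,
\[
P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}\qquad\text{(Bretagnolle--Huber)}.
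\]
Second, if $P$ and $Q$ are the laws of the transcript of one bandit algorithm on two inputs, then $\mathrm{KL}(P\|Q)=\sum_a\E_P[T_a]\,\mathrm{KL}(P_a\|Q_a)$. Here $T_a$ is the number of pulls of arm $a$, and $P_a,Q_a$ are its reward distributions.

We also need Hoeffding's inequality and two maximal versions of it. The last is the peeling bound behind MOSS \cite{AB}.

\begin{lemma}\label{lem:conc}
Let $\hat\mu_n$ be the average of the first $n$ terms of an i.i.d.\ sequence in $[0,1]$ with mean $\mu$. Let $M,z,h,\ell>0$ and $\beta(n)=\sqrt{(\ell+\ln_+(h/n))/n}$. Then
\begin{align}
\E\,\#\{n\ge M:\hat\mu_n\ge\mu+z\}&\le\Big(1+\frac1{2z^2}\Big)e^{-2Mz^2},\label{eq:H1}\\
\Pr[\exists n\ge M:\hat\mu_n\le\mu-z]&\le e^{-2Mz^2},\label{eq:H2}\\
\Pr[\exists\,1\le n\le M:\hat\mu_n\le\mu-\beta(n)]&\le2e^{-\ell}M/h.\label{eq:H3}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:H1}, sum Hoeffding's bound $e^{-2nz^2}$ over $n\ge M$.

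Let $D_n=n(\mu-\hat\mu_n)$ and $A,B>0$. By Hoeffding's lemma, $\exp(8BD_n-8B^2n)$ is a supermartingale. The maximal inequality gives $\Pr[\exists n:D_n\ge A+Bn]\le e^{-8AB}$. Taking $A=Mz/2$ and $B=z/2$ proves \eqref{eq:H2}.

For \eqref{eq:H3}, let $M_i=2^{-i}M$ and $t_i=\sqrt{(M_i/2)(\ell+\ln_+(h/M_i))}$ for $i\ge0$. On the block $M_i/2<n\le M_i$ we have $n\beta(n)\ge t_i$. With $A=t_i/2$ and $B=t_i/(2M_i)$, this block contributes probability at most $e^{-2t_i^2/M_i}\le e^{-\ell}M_i/h$. Now sum over $i$.
\end{proof}

\section{Proof of Lemma~\ref{lem:single}}\label{app:single}

We have $|G|\ge2$, so $|G|-1\ge|G|/2\ge N/3$. Fix $a\in G$, and let $\bar\rho$ be the average of $\rho(I_a)+\rho(I_{a,b})$ over $b\in G\setminus\{a\}$.

If $T_a\le m/2$, the regret on $I_a$ is at least $m\Delta/2$. Otherwise the regret on $I_{a,b}$ is at least $m\Delta/2$. The two inputs differ only in arm $b$, where the relative entropy per pull is $-\frac12\ln(1-16\Delta^2)\le16\Delta^2$. The Bretagnolle--Huber inequality gives
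\[
\rho(I_a)+\rho(I_{a,b})\ge\frac{m\Delta}4\exp\big(-16\Delta^2\,\E_{I_a}T_b\big).
\]
Moreover, $\Delta\sum_{b\ne a}\E_{I_a}T_b=\rho(I_a)\le\bar\rho$. Averaging over $b$ and using Jensen's inequality, we obtain $\bar\rho\ge\frac{m\Delta}4e^{-z}$ with $z=48\Delta\bar\rho/N$. Equivalently, $ze^z\ge12m\Delta^2/N$. Since $\sinh z\ge z$,
\[
e^{2z}\ge1+2ze^z\ge1+\frac{3m}{8Nv}\ge\Big(1+\frac m{Nv}\Big)^{3/8}.
\]
Thus $\bar\rho\ge\frac N{256\Delta}\ln(1+\frac m{Nv})$. The lemma follows because $|G|(|G|-1)\ge N^2/4$. \qed

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

Fix an input, write $\Delta=\Delta(I)$, and let $R\ge2$. We condition on $\xi$ until we explicitly average over it. The schedule is then deterministic, and we consider only rounds that actually start.

\paragraph{Round Complexity.}
Since $W\ge2$, we have $e^{-2W}\le h_1\le1/W$. Hence $1\le h_2\le\gamma$ and
\[
h_R\ge K^{R-1}e^{6x(R-1)-2Rx}\ge\frac{(Ke^x)^R}K\ge\frac{q^R}K\ge\frac TN .
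\]
So the algorithm uses at most $R$ rounds. If round $r\ge3$ starts, then $h_{r-1}\le T/N\le e^L$. Thus every round $r\ge2$ has $1\le h_r\le H$, and there are at most $L+2$ such rounds.

\paragraph{The Size of the Pools.}
A complete first round gives each arm at least $\lfloor K/W\rfloor\ge\lfloor Kh_1\rfloor$ samples, so the initial pools are well defined. Let $P_a^r$ be the size of the pool of arm $a$ at the start of round $r\ge2$. The cap on contributions gives
\begin{equation}\label{eq:cap}
P^r_a\le2K\sum_{i<r}h_i\le\frac{2Kh_r}{\gamma-1}\le h_r .
\end{equation}

Fix a round $r$, an agent $k$ and an arm $a$, and order all pulls by time and then by agent. Select the pulls of $a$ that enter the pool before round $r$, together with those made by agent $k$ in round $r$. Whether a pull is selected is determined before its reward is revealed. By optional skipping, the selected rewards, continued by independent draws, form an i.i.d.\ sequence. The means $\hat\mu_{a,n}$ used by the agent are prefix averages of this sequence. We may therefore apply Lemma~\ref{lem:conc} to them. We will never need independence between different agents or rounds.

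\begin{claim}\label{cla:explore}
Let $r\ge2$ be a complete round, and let $\delta>0$ satisfy $\delta\ge\Delta_a$. With probability at least $1-5e^{-\ell_k}$, agent $k$ ends the round with a count of at least $\min\{2h_r,\ell_k/\delta^2\}$ for arm $a$.
\end{claim}

\begin{proof}
Write $h=h_r$, $\ell=\ell_k\ge1$ and $z=\sqrt{\ell/(8h)}$. Then $\beta(2h)=2z$ and $3\beta(72h)=z$. By \eqref{eq:H3}, except with probability $4e^{-\ell}$, we have $\hat\mu_{a,n}>\mu_a-\beta(n)$ for all $1\le n\le2h$.

Suppose that this holds, and that the count $n$ of arm $a$ stays below $\min\{2h,\ell/\delta^2\}$. If $n\ge1$, then $\beta(n)\ge\delta$ and $\beta(n)\ge2z$. So throughout the round the index of $a$ is at least $\mu_a+\delta+2z\ge\mu_\star+2z$, and the same is true of every arm at the moment it is pulled.

At most $N\lceil72h\rceil\le73Nh$ pulls are made at a count below $72h$. The other pulls give at least $27Nh$ distinct pairs $(b,n)$ with $n\ge72h$ and $\hat\mu_{b,n}\ge\mu_b+z$. By \eqref{eq:H1}, the expected number of such pairs is at most $5Nhe^{-18\ell}$. By Markov's inequality, there are $27Nh$ or more with probability at most $e^{-\ell}$.
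\end{proof}

For $r\ge2$ and $\delta\in(0,1]$, define
\[
s_r(\delta)=\min\Big\{\tfrac12(Kh_{r-1}\delta^2)^{1/3},\ \ell_1\Big\}.
\]

\begin{lemma}\label{lem:pool}
If $\Delta_a\le\delta$ and $s=s_r(\delta)$, then $\Pr[P^r_a<s/\delta^2]\le10e^{-s}$.
\end{lemma}

\begin{proof}
Put $h=h_{r-1}$ and $\sigma=Kh\delta^2$. If $\sigma<1$, then $10e^{-s}>1$. So assume $\sigma\ge1$. If $r=2$, then $P_a^r\delta^2=\lfloor Kh\rfloor\delta^2\ge\sigma/2\ge s$.

Let $r\ge3$ and $j=\lceil K\sigma^{-2/3}\rceil\le K$. Then $jh\delta^2/2\ge\sigma^{1/3}/2\ge s$. We also have $\ell_j\ge s$. This is clear for $j=1$, and for $j\ge2$ it follows from $j\le2K\sigma^{-2/3}$.

Call an agent successful if the conclusion of Claim~\ref{cla:explore} holds for it in round $r-1$. Each of the first $j$ agents fails with probability at most $5e^{-s}$. By Markov's inequality, at least $j/2$ of them succeed, except with probability $10e^{-s}$.

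If each of these successful agents adds at least $h$ samples to the pool of $a$, then $P^r_a\ge jh/2\ge s/\delta^2$. Otherwise some successful agent $k\le j$ pulled $a$ fewer than $h$ times and added all these samples. By \eqref{eq:cap} its final count is below $2h$. That count is therefore at least $\ell_k/\delta^2\ge s/\delta^2$, and $P_a^r$ is at least as large.
\end{proof}

\paragraph{The Regret in One Round.}
For $\delta\in(0,1]$, write $u=\ln(h_r\delta^2)$, $\lambda=\ell_k+u$ and $s=s_r(\delta)$. When $u\ge0$, define
\[
g_{r,k}(\delta)=\begin{cases}\lambda&\text{if }s<144\lambda,\\ e^{-s/8}&\text{if }s\ge144\lambda.\end{cases}
\]
Set $g_{r,k}(\delta)=0$ if $u<0$ or $\delta>1$.

\begin{lemma}\label{lem:round}
The expected regret of agent $k$ in round $r\ge2$ is
\[
O\Big(N\sqrt{h_r}\,\ind\{h_r\Delta^2<4\}+\sum_{a\ne\star}\frac{g_{r,k}(\Delta_a)}{\Delta_a}+N\sum_{i\ge0}\frac{g_{r,k}(2^i\Delta)}{2^i\Delta}\Big).
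\]
\end{lemma}

\begin{proof}
We drop the indices $r$ and $k$. The round has at most $101Nh$ steps. Define
\[
X_a=\#\{n\ge P_a:U_{a,n}\ge\mu_a+\Delta_a/2\},\qquad Z=\sup_{n\ge P_\star}(\mu_\star-U_{\star,n}).
\]
Consider $\delta\le1$ with $u\ge0$, and let $M=\max\{144\lambda,s\}/\delta^2$. For $n\ge M$ we have $h/n\le e^u$, so $3\beta(n)\le3\sqrt{\lambda/M}\le\delta/4$. When $\delta=\Delta_a$, \eqref{eq:H1} gives
\begin{equation}\label{eq:X}
\E X_a\le(M+1)\Pr[P_a<M]+9\delta^{-2}e^{-M\delta^2/8}=O\big(g(\delta)/\delta^2\big).
\end{equation}
Here we bound the probability by $1$ if $s<144\lambda$, and by Lemma~\ref{lem:pool} otherwise.

For every $\delta\le1$ with $u\ge0$ we also have
\begin{equation}\label{eq:Z}
h\delta^2\Pr[Z>\delta/2]=O(g(\delta)).
\end{equation}
Indeed, if $s<144\lambda$, then \eqref{eq:H3} and \eqref{eq:H2} bound the probability by $2M/h+e^{-72\lambda}$, and $h\delta^2\le e^\lambda$. If $s\ge144\lambda$, then Lemma~\ref{lem:pool} for arm $\star$ and \eqref{eq:H2} bound it by $10e^{-s}+e^{-s/2}$, and $h\delta^2\le e^{s/144}$.

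Now split the pulls of suboptimal arms $a$ into three kinds.
\begin{enumerate}
\item Pulls with $h\Delta_a^2<4$ cost at most $202N\sqrt h$ in total. They occur only if $h\Delta^2<4$.
\item Pulls with $h\Delta_a^2\ge4$ and index at least $\mu_a+\Delta_a/2$ cost at most $\Delta_aX_a$ for arm $a$. Apply \eqref{eq:X}.
\item At any other pull the largest index is below $\mu_\star-\Delta_a/2$, so $Z>\Delta_a/2$. Group these arms by the number $\delta=2^i\Delta$ with $\delta\le\Delta_a<2\delta$. A nonempty group has $\delta\le1$ and $h\delta^2\ge1$. Its expected cost is at most $202Nh\delta\Pr[Z>\delta/2]$, which is $O(Ng(\delta)/\delta)$ by \eqref{eq:Z}.\qedhere
\end{enumerate}
\end{proof}

\paragraph{The Regret of Agents $2,\dots,K$.}
Let $\phi(u)=xe^{-|u|/(24x)}$. We claim that, with $u=\ln(h_r\delta^2)$,
\begin{equation}\label{eq:sumk}
\sum_{k\ge2}g_{r,k}(\delta)\le O(K\phi(u))+Ke^{-\ell_1/8}.
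\end{equation}
We may assume $\delta\le1$ and $u\ge0$. If $s=\ell_1$, then $144\lambda\le144(\sqrt K+\ln H)=s$ for every $k\ge2$, so every term equals $e^{-\ell_1/8}$.

Otherwise $s=\frac12e^{(u-6x)/3}$, because $Kh_{r-1}=e^{-6x}h_r$. In both cases of its definition, $g_{r,k}(\delta)\le\min\{\lambda,12\lambda^{3/2}/\sqrt s\}$. Also
\[
\sum_{k\ge2}\ell_k\le\sum_{k\ge2}\ell_k^{3/2}=\sum_{k\ge2}(K/k)^{3/4}\le4K .
\]
For $u\le12x$, the sum in \eqref{eq:sumk} is therefore $O(Kx)$. For $u>12x$ we have $s\ge\frac12e^{u/6}$, so the sum is $O(K(1+u)^{3/2}e^{-u/12})=O(Ke^{-u/24})$. Since $x\ge1$, this proves \eqref{eq:sumk}.

The first term in Lemma~\ref{lem:round} is $O\big(\frac N\Delta\phi(\ln(h_r\Delta^2))\big)$. Moreover, $K(L+2)e^{-\ell_1/8}=O(1)$. Summing over rounds $r\ge2$, the expected regret of agents $2,\dots,K$ is
\begin{equation}\label{eq:others}
O\Big(\sum_{a\ne\star}\frac{\Phi(\Delta_a)}{\Delta_a}+N\sum_{i\ge0}\frac{\Phi(2^i\Delta)}{2^i\Delta}\Big),\qquad\Phi(\delta)=1+K\sum_{r=2}^R\phi\big(\ln(h_r\delta^2)\big).
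\end{equation}

\paragraph{The Regret of Agent $1$.}
We show that this agent has expected regret $O(N\ell_1/\Delta)$ over all rounds $r\ge2$. Let $M_a=288\ell_1/\Delta_a^2$. Since $\ln H\le\ell_1$, we have $3\beta(n)\le\Delta_a/4$ for $n\ge M_a$. Assign each pull of a suboptimal arm $a$, made at count $n$ in round $r$, to the first case that applies.
\begin{enumerate}
\item $h_r<M_a$. Such pulls cost at most $101N\sqrt{288\ell_1h_r}$ in round $r$, and occur only if $h_r<288\ell_1/\Delta^2$. The sum over rounds is geometric and is $O(N\ell_1/\Delta)$.
\item $n<M_a$. Then $n<h_r$, so this sample and the agent's earlier samples of $a$ from this round all enter the pool. In later rounds the count of $a$ exceeds $n$. Each pair $(a,n)$ thus occurs at most once, and the total cost is at most $\sum_{a\ne\star}\Delta_a(M_a+1)=O(N\ell_1/\Delta)$.
\item $U_{a,n}\ge\mu_a+\Delta_a/2$. By \eqref{eq:H1}, the expected number of such pulls of $a$ in one round is at most $9e^{-36\ell_1}/\Delta_a^2$. Over at most $L+2$ rounds, all arms together cost $O(N/\Delta)$.
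\item Otherwise the index of $\star$ is below $\mu_\star-\Delta_a/2\le\mu_\star-\sqrt{72\ell_1/h_r}$. By \eqref{eq:H2} and \eqref{eq:H3} with $M=h_r$, this happens in round $r$ with probability at most $3e^{-\ell_1}$. The total expected cost is $O(NH(L+2)e^{-\ell_1})=O(N)$.
\end{enumerate}

\paragraph{The Total Regret.}
Since $\gamma\ge Ke^x\ge e+q$,
\begin{equation}\label{eq:W}
\frac{x^2}W\le\frac xR+\frac{2x^2}{\ln\gamma}\le2\theta x\le4x .
\end{equation}
Round $1$ costs at most $K+NK/W$. From $x\le2+L$ we get $\ell_1=O(\sqrt K+L)$, and from $W\le x(3+\ln K)$ we get $\sqrt K=O(Kx^2/W)$. So for every $\xi$, round $1$ and agent $1$ together cost $O((K+NL+NK\theta x)/\Delta)$.

It remains to bound \eqref{eq:others}. For fixed $\delta$, the points $\ln(h_r\delta^2)$ are spaced $\ln\gamma\ge6x$ apart. Hence $\Phi(\delta)=O(Kx)$ for every $\xi$. Taking $\xi=0$ proves the bound on $\Cfix$.

Now average over $\xi$. Each point $\ln(h_r\delta^2)$ is uniform on an interval of length $W$. These intervals are disjoint because $W<\ln\gamma$. Therefore
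\[
\E_\xi\,\Phi(\delta)\le1+\frac KW\int_{-\infty}^{\infty}\phi(u)\,du=1+\frac{48Kx^2}W .
\]
With \eqref{eq:others} and \eqref{eq:W}, this proves the bound on $\C^*$.

\paragraph{The Case $R=1$.}
Each agent runs the index policy for $T$ steps with empty pools, optimism level $1$ and $h=\max\{1,T/N\}$. The proof of Lemma~\ref{lem:round} applies with $s=0$, in which case it does not use Lemma~\ref{lem:pool}. Here $g\le1+\ln h\le2x$, so each agent has expected regret $O(Nx/\Delta)$. Since $\theta\ge1$, both bounds follow. \qed

\section{The Remaining Range}\label{app:rest}

For $q<K$, Theorem~\ref{thm:lb} gives $\C^*=\Omega(K+Nq/\sqrt L)$. We check that standard batched elimination \cite{GHRZ,EKMM,KZ} gives $\C^*=O((K+Nq)\ln(KT))$.

Let $p=\max\{q,2\}$, $\ell=2\ln(KT)$ and $\epsilon_r=\sqrt{\ell/p^r}$. Round $r$ has $\lceil N\lceil p^r\rceil/K\rceil$ steps, and its pulls are assigned cyclically to the surviving arms. The horizon is reached within $R$ rounds. After round $r$, delete every arm whose empirical mean in that round is more than $2\epsilon_r$ below the largest one.

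By Hoeffding's inequality, all these empirical means are within the respective $\epsilon_r$ of the true means, except with probability $2NTe^{-2\ell}\le2/(KT)^2$. The exceptional event adds $O(1)$ to the expected regret. Outside it, arm $\star$ survives, and every arm pulled in round $r$ has gap at most $4\epsilon_{r-1}$. The regret is then at most
\[
\sum_{r\ge1:\ 4\epsilon_{r-1}\ge\Delta(I)}(K+2Np^r)\cdot4\epsilon_{r-1}=O\Big(K\sqrt\ell+\frac{Np\,\ell}{\Delta(I)}\Big),
\]
which gives the stated bound.

\end{document}
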